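\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cube}{\mathbb K}
\newcommand{\calD}{\mathcal D}
\newcommand{\calE}{\mathcal E}
\newcommand{\calG}{\mathcal G}
\newcommand{\calH}{\mathcal H}
\newcommand{\calL}{\mathcal L}
\newcommand{\calN}{\mathcal N}
\newcommand{\calO}{\mathcal O}
\newcommand{\calP}{\mathcal P}
\newcommand{\calR}{\mathcal R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\lp}{\lessapprox}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Cov}{Cov}
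\DeclareMathOperator{\pen}{pen}

\title{Two-Stage Score Estimation Gains Exactly One Derivative}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
If a target group differs from the pooled population by a simple density ratio, is its diffusion score easy to learn as an offset from a frozen pooled score?
We find the best rate that this two-stage method can reach, over all offset classes and all penalties.
With $m$ target observations in dimension $d$ and a pooled density of smoothness $r$, the rate is $m^{-2(r+1)/(2(r+1)+d)}$ up to logarithms.
The method therefore gains one derivative over separate fitting but keeps the curse of dimensionality.
The lower bound holds even when the pooled score is exact and the ratio is known and depends on one coordinate.
It covers all sufficiently small polynomial time cutoffs for arbitrary pooled laws ($r=0$), and cutoffs down to $m^{-2/(d+2)}$ for $r>0$.
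The upper bound rests on a Wasserstein stability theorem for the offset, which also shows that the barrier disappears when the offset class is built from the pooled sample.
\end{abstract}

\section{Introduction}

Diffusion models generate data by reversing a noising process, using scores learned by denoising regression \citep{vincent2011,ho2020,song2021}. When the target distribution $Q$ has few observations, one can learn the score $s^P$ of a large pooled population $P$, freeze it, and fit only the offset $\Delta=s^Q-s^P$ on the target sample. \citet{yang2026} give a statistical theory of this two-stage method. The target-stage term in their bound is free of the ambient dimension when $\Delta$ is a hierarchical composition of functions of few variables. They note that this structure remains an assumption on the offset, and they leave lower bounds open.

The natural assumption on the data is that the density ratio $h\propto\mathrm dQ/\mathrm dP$ is simple. This is the probability of group membership given the observation, up to a constant. The offset is $\nabla\log\E[h(X_0)\mid X_t=x]$ \citep{ouyang2024}, so it also depends on $P$ through the posterior. The two explicit constructions of \citet{yang2026} suppress this dependence. In one, the pooled density factorizes over coordinate blocks. In the other, it is rough only where the ratio is constant. We ask what the method can achieve without such a coincidence.

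The answer is the exponent
\begin{equation}
\alpha_r=\frac{2(r+1)}{2(r+1)+d},
\label{eq:alpha}
\end{equation}
where $r$ is the smoothness of the pooled density. It is the separate-fitting exponent $2r/(2r+d)$ with $r$ replaced by $r+1$. Specifically:
\begin{itemize}[leftmargin=1.5em]
\item \textbf{The offset is one derivative simpler than the pooled law.}
For a Lipschitz ratio, the offset is stable under Wasserstein perturbations of an arbitrary pooled law (Proposition~\ref{prop:stability}). Theorem~\ref{thm:upper} then bounds the two-stage risk by the pooled error, the cost of learning the ratio, and $\widetilde O(m^{-\alpha_r})$. No assumption on the offset is needed.

\item \textbf{No offset class or penalty gains more.}
Theorem~\ref{thm:lower} proves a matching lower bound for each fixed, nonconstant, smooth ratio. The class may have any size or architecture, and neither it nor the penalty need be convex. For $r>0$, Corollary~\ref{cor:tv} shows that a rate-optimal fit also incurs the corresponding total-variation error.

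\item \textbf{The barrier belongs to the method.}
In the lower bound the learner's inputs determine $Q$ exactly, so there is no shortage of information. The obstacle is that the offset class is chosen without looking at the pooled law. A class built from the pooled sample removes the term $m^{-\alpha_r}$ (Corollary~\ref{cor:repair}).
\end{itemize}

\section{Related work}

\paragraph{Nonparametric transfer learning.}
In regression, fitting an offset to a source estimate gives a target-stage rate set by the smoothness of the difference between the two regression functions \citep{wang2015,du2017,caipu2024}. The source function may be much rougher than this difference. Our results show that the analogous principle fails for diffusion scores when the difference is measured by the density ratio.

\paragraph{Transfer and guidance in diffusion models.}
The closest work is \citet{yang2026}. We use their estimator, their risk, their covariance formula for the offset, and a finite-class form of their oracle argument. The residual denoising loss also appears in \citet{verine2025}. \citet{ouyang2024} derive the guidance identity and train guidance on reweighted source data, and Corollary~\ref{cor:repair} is in that spirit. \citet{denker2024} feed the frozen model's prediction to the correction network, which places their method outside our lower bound. \citet{mou2025} and \citet{chang2026} prove upper bounds for learning value functions and guidance. \citet{xie2026} give upper and minimax lower bounds for estimating the score difference of two smooth densities from samples. Their lower bound comes from uncertainty about the densities, whereas ours persists when both are determined by the inputs.

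\paragraph{Statistical limits of empirical risk minimization.}
Minimum contrast estimators can be suboptimal over particular classes \citep{birge1993,chatterjee2014}, as can penalized selection from a given dictionary \citep{lecue2007}. We bound the risk for all classes and penalties at once. The proof starts from a classical observation: adding two optimality inequalities shows that a minimizer is monotone in its data \citep{rockafellar1970}. We combine it with an Assouad-type hypercube \citep{tsybakov2009} and a coupling built by Metropolis acceptance. The separate-fitting rate is due to \citet{oko2023}, and the shift from $r$ to $r+1$ is familiar from Wasserstein density estimation \citep{nilesweed2022}.

\section{Methodology}

\subsection{Grouped data and diffusion scores}
Let $\cube=[-1,1]^d$ and fix $L>2^d$. Let $\calP_0$ be the set of all probability laws on $\cube$. For $r>0$, let $\calP_r$ contain those whose density is at least $1/L$ on $\cube$ and has H\"older $C^r(\cube)$ norm at most $L$. Let $\calL$ be the set of $L$-Lipschitz functions $h:\R^d\to[1/L,L]$. A pooled law $P$ and a ratio $h\in\calL$ define the target
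\[
Q=P^h:=\frac{hP}{\int h\dd P}.
\]
Thus $Q$ is a mixture component of $P$, with any prevalence up to $L^{-2}$. We observe an i.i.d.\ target sample $U_1,\ldots,U_m$ from $Q$ and write $\lambda=\log m$.

We use the forward process $X_t=U+\sqrt t\,Z$ with $Z\sim N(0,I_d)$. For a finite signed measure $\nu$, write $\nu_t=\nu*\varphi_t$, where $\varphi_t$ is the $N(0,tI_d)$ density. For a law $\nu$, write $s^\nu=\nabla\log\nu_t$, and let $\E^\nu_x$ denote expectation over $U\sim\nu$ given $X_t=x$. The offset is
\begin{equation}
\Delta^{P,h}:=s^{P^h}-s^P=\frac{\Cov^P_x(h(U),U)}{t\,\E^P_xh(U)}.
\label{eq:offset}
\end{equation}
The learning window is $[\tau,T]=[m^{-\gamma},m^{\gamma'}]$, with fixed $\gamma>0$ and $\gamma'\geq1$. For a vector field $f$, set
\[
\|f\|_\nu^2=\int_\tau^T\!\!\int|f(x,t)|^2\nu_t(x)\dd x\dd t,
\qquad \calR(f)=\|f-s^Q\|_Q^2 .
\]
This is the Ornstein--Uhlenbeck setting of \citet{yang2026} with unit schedule. At their time $t'$, rescale space by $e^{t'}$ and put $t=e^{2t'}-1$. This change of variables multiplies their loss and their risk by two.

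\subsection{Two-stage offset estimation}
Stage~1 supplies a random field $b$, independent of the target sample, that estimates $s^P$. Its error over the model under discussion is
\[
\calE=\sup_P\E\|b-s^P\|_P^2 .
\]
Let $\Pi$ project the value of a field at time $t$ onto the ball of radius $K_t=\Lambda\sqrt{\lambda/t}$, where $\Lambda$ is a sufficiently large fixed constant. The denoising loss is
\[
\calD(f)=\frac1m\sum_{i=1}^m\calD_f(U_i),\qquad
\calD_f(u)=\int_\tau^T\E\bigl|f(u+\sqrt tZ,t)+Z/\sqrt t\bigr|^2\dd t .
\]

\begin{definition}[Two-stage estimator]
\label{def:estimator}
Fix a set $\calG$ of measurable vector fields and a function $\pen:\calG\to\R$. They may depend on the sample sizes, the window and the model, but not on the observations or on $b$. A two-stage estimator is $\widehat f=\Pi(b+\widehat g)$, where $\widehat g$ is any measurable selection that minimizes
\[
g\longmapsto\calD\bigl(\Pi(b+g)\bigr)+\pen(g)
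\]
over $\calG$ to within $1/m$.
\end{definition}

The estimator of \citet{yang2026} takes a ReLU class and no penalty. Definition~\ref{def:estimator} also includes weight decay, kernel and Sobolev penalties, and complexity-penalized selection among architectures.

\section{Theory}
We first bound the complexity of the offset and derive an upper rate. We then prove that the rate cannot be improved, transfer the lower bound to the generated law, and show how to avoid it. We write $a\lp a'$ for $a\leq C\lambda^Ca'$ with $C$ independent of $m$, and $\calN$ for covering numbers. All statements are for sufficiently large $m$.

\subsection{Wasserstein stability and the gain from pooling}
Define the truncated offset $\bar\Delta^{P,h}$ by \eqref{eq:offset}, with $U$ replaced inside the covariance and expectation by its projection $\bar U$ onto the ball of radius $\Lambda\sqrt{\lambda t}$ about $x$.

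\begin{proposition}[Wasserstein stability of the offset]
\label{prop:stability}
For all $P,P'\in\calP_0$ and $h\in\calL$,
\[
\|\Delta^{P,h}-\bar\Delta^{P',h}\|_P^2\leq C\lambda^3\,W_2^2(P,P')+C/m .
\]
\end{proposition}
\noindent\emph{Proof idea.} An optimal coupling of $P$ and $P'$ makes their posteriors differ by about $W_2/\sqrt t$. The truncated offset is built from posterior averages of functions of size $O(\lambda)$. Its squared change is therefore about $W_2^2/t$, which has a logarithmic time integral.

\begin{theorem}[Upper bound for two-stage estimation]
\label{thm:upper}
Let $\calP\subset\calP_0$, $\calH\subset\calL$ and $\epsilon>0$. There is a finite class $\calG$ whose unpenalized two-stage estimator satisfies, for all $P\in\calP$ and $h\in\calH$,
\begin{equation}
\E\calR(\widehat f)\lp\calE+\epsilon^2+
\frac{1+\log\calN(\epsilon,\calH,L^\infty(\cube))+\log\calN(\epsilon,\calP,W_2)}{m}.
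\label{eq:general-upper}
\end{equation}
Suppose that $\log\calN(\epsilon,\calH,L^\infty(\cube))\leq C\epsilon^{-d_\calH}$ for all $\epsilon$, and put $\alpha_\calH=2/(2+d_\calH)$. Then for $\calP=\calP_r$, $r\geq0$, a suitable $\epsilon$ gives
\begin{equation}
\E\calR(\widehat f)\lp
\underbrace{\calE}_{\text{pooled score}}
+\underbrace{m^{-\alpha_\calH}}_{\text{density ratio}}
+\underbrace{m^{-\alpha_r}}_{\text{inherited roughness}} .
\label{eq:upper}
\end{equation}
\end{theorem}
\noindent\emph{Proof idea.} We take the truncated offsets generated by a net of pooled laws and a net of ratios. The $W_2$ entropy of $\calP_r$ is $\epsilon^{-d/(r+1)}$ up to a logarithm, which accounts for the extra derivative. Appendix~\ref{app:upper} gives the details.

Suppose the ratio is a hierarchical composition of Lipschitz constituents with smoothness--arity pairs $(q,K)$. Covering each constituent gives $\alpha_\calH=\min 2q/(2q+K)$. For the rough-density example of \citet{yang2026}, where $r=1/2$ and $d=2$, the target-stage rate in \eqref{eq:upper} is $m^{-3/5}$. Their rate is $m^{-4/7}$, and it requires the cusp and the tilt to have disjoint supports.

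\subsection{A lower bound for every offset class}
Our main result is that the third term of \eqref{eq:upper} is unavoidable. It is present for each single ratio of the following kind.

\begin{assumption}[A known, nonconstant ratio]
\label{as:ratio}
The ratio $h\in\calL$ is fixed and known. It is $C^2$ with nonvanishing gradient near a closed ball $B$ in the interior of $\cube$. The cutoff $\tau=m^{-\gamma}$ satisfies $\gamma>2/(2r+2+d)$.
\end{assumption}
The condition on $\gamma$ says that the window reaches the spatial scale $m^{-1/(2r+2+d)}$ at which the rate \eqref{eq:alpha} is determined.

\begin{theorem}[Optimal rate of two-stage estimation]
\label{thm:lower}
Let $r\geq0$ and let Assumption~\ref{as:ratio} hold. If $r>0$, assume also $\gamma\leq2/(d+2)$. There is a constant $C$ such that, whenever $\calE\leq m^{-\alpha_r}\lambda^{-C}$, and in particular when $b=s^P$,
\[
m^{-\alpha_r}\lambda^{-C}\ \leq\
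\inf_{\widehat f}\ \sup_{P\in\calP_r}\E\calR(\widehat f)
\ \leq\ m^{-\alpha_r}\lambda^{C}.
\]
The infimum is over all two-stage estimators, with arbitrary class and penalty.
\end{theorem}
\noindent\emph{Proof idea.} Bumps of height $\delta^r$ and width $\delta$ in the pooled density move the offset by about $\delta^{r+1}$. A testing argument cannot use this, because $b$ reveals the bumps. We use instead that a minimizer responds monotonically to the residual it fits, which is the empirical score minus $b$. This residual is the true offset plus sampling noise, and at scale $\delta$ the noise has size $(m\delta^d)^{-1/2}$. When this exceeds $\delta^{r+1}$, we couple two instances so that their residuals differ in a direction \emph{opposed} to the difference of their offsets. Exchanging the two minimizers cancels the penalties and shows that the fits cannot both be accurate. Appendices~\ref{app:family} and~\ref{app:lower} contain the proof.

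\begin{example}[A linear tilt of one coordinate]
Let $h(x)=1+x_1/2$ on $\cube$, and supply the exact pooled score. These inputs determine $Q$, so in principle no target data are needed. Yet over $\calP_0$, and for every $\gamma>2/(d+2)$, each two-stage estimator has worst-case risk at least $m^{-2/(d+2)}$ up to logarithms.
\end{example}

For $r>0$, the theorem also applies to longer windows if the offset is fitted separately below $m^{-2/(d+2)}$, since the risk at larger times is part of the total. The next statement has no upper restriction on $\gamma$ and applies to every training algorithm.

\begin{proposition}[Small offset classes do not suffice]
\label{prop:size}
Let $r\geq0$ and let Assumption~\ref{as:ratio} hold. If $\log\calN(1/T,\calG,\|\cdot\|_\infty)\leq m^{1-\alpha_r}$, then
\[
\sup_{P\in\calP_r}\ \inf_{g\in\calG}\calR\bigl(\Pi(s^P+g)\bigr)\geq m^{-\alpha_r}\lambda^{-C}.
\]
\end{proposition}
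Hence no bound of the form approximation error plus entropy over $m$ can beat $m^{-\alpha_r}$ by a power of $m$. In particular, the stable composition assumption of \citet{yang2026} cannot hold uniformly over $\calP_r$ with an offset exponent above $\alpha_r$. At such exponents it restricts the pooled density, however simple the ratio is. For $r>0$ our hard densities are smooth and constant near $\partial\cube$, so boundary singularities play no role.

\subsection{Accuracy of the generated distribution}
A large score risk need not produce a poor generated law. For rate-optimal fits it does. Let $0<\tau_0\leq\tau$, and let $\widehat f$ be an estimator on $[\tau_0,T]$ with $|\widehat f|\leq K_t$. Write $\calR_0$ for the risk on this longer window. Let $\widehat Q$ be the law at $z=T-\tau_0$ of
\[
\mathrm d\widehat X_z=\widehat f(\widehat X_z,T-z)\dd z+\mathrm d\mathsf B_z,\qquad \widehat X_0\sim N(0,TI_d).
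\]

\begin{corollary}[Total-variation lower bound]
\label{cor:tv}
Let $r>0$, let Assumption~\ref{as:ratio} hold, and let $\gamma\leq2/(d+2)$. For every $C_1$ there is a $C$ with the following property. Suppose that the restriction of $\widehat f$ to $[\tau,T]$ is a two-stage estimator, that $\calE\leq m^{-\alpha_r}\lambda^{-C}$, and that $\sup_{P\in\calP_r}\E\calR_0(\widehat f)\leq m^{-\alpha_r}\lambda^{C_1}$. Then
\[
\sup_{P\in\calP_r}\E\TV(\widehat Q,Q_{\tau_0})\geq m^{-\alpha_r/2}\lambda^{-C}.
\]
\end{corollary}
\noindent\emph{Proof idea.} The proof of Theorem~\ref{thm:lower} locates the error along the gradient of a bounded posterior expectation. By Girsanov's formula, that component is the first-order bias of a bounded statistic of the generated sample. Appendix~\ref{app:tv} controls the remainder.

The Girsanov--Pinsker bound gives the same rate from above, so it loses only logarithms for these estimators.

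\subsection{Offset classes built from the pooled sample}
Proposition~\ref{prop:stability} also identifies what the offset class is missing: an approximation of $P$ in Wasserstein distance.

\begin{corollary}[Removing the inherited term]
\label{cor:repair}
Let $\calH$ be as in \eqref{eq:upper}, and let $\widehat P\in\calP_0$ and $b$ be computed from the pooled sample. Run unpenalized Stage~2 over the fields $\bar\Delta^{\widehat P,h'}$, with $h'$ in a minimal $m^{-\alpha_\calH/2}$-net of $\calH$. Then, for $P\in\calP_0$ and $h\in\calH$,
\[
\E\calR(\widehat f)\lp\E\|b-s^P\|_P^2+\E W_2^2(P,\widehat P)+m^{-\alpha_\calH}.
\]
For $P\in\calP_r$, $r>0$, and $n$ pooled observations, suitable $\widehat P$ and $b$ give $\E\calR(\widehat f)\lp n^{-2r/(2r+d)}+m^{-\alpha_\calH}$.
\end{corollary}
This has the two-term form of the bound in \citet{yang2026}, but the structure is now required only of the density ratio.

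\section{Conclusion}
An offset fitted from a fixed class inherits the roughness of the pooled law, improved by one derivative. This sets the optimal rate of the two-stage method whenever the ratio is simple and the pooled fit is accurate. Building the class from the pooled data restores a target-stage rate that depends only on the ratio.

\paragraph{Limitations.}
For $r>0$ we do not cover classes larger than those of Proposition~\ref{prop:size} when they are trained jointly on times far below $m^{-2/(d+2)}$. At very small times a class can memorize the sample, and we do not know whether the lower bound survives. Definition~\ref{def:estimator} excludes adapters that read the backbone's features, data-dependent tuning, and training that does not nearly minimize a penalized loss. The rates are sharp up to logarithms at fixed $d$. The classes in the upper bounds are finite nets, and we make no computational or empirical claims about them.

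\clearpage
\appendix

\section{Notation and standard facts}
Constants $c,C>0$ may depend on $d,r,L,\gamma,\gamma',\Lambda$ and, in the lower bounds, on $h$. They never depend on $\calG$ or $\pen$. We write $[u]$ for the point mass at $u$ and $\nu(f)=\int f\dd\nu$. Given $(x,t)$, put $\xi=\xi(u)=(u-x)/\sqrt t$. Under the joint law of $(U,X_t)$, the vector $\xi$ is standard Gaussian.

\paragraph{Posterior identities.}
Differentiating the Gaussian kernel gives, for bounded $f=f(u)$,
\begin{equation}
s^\nu=t^{-1/2}\,\E^\nu_x\xi,\qquad
\nabla_x\E^\nu_xf=t^{-1/2}\Cov^\nu_x(f,\xi).
\label{eq:posterior}
\end{equation}
The first identity yields that of \citet{vincent2011}: for any law $\nu$ and field $f$, the quantity $\nu(\calD_f)-\|f-s^\nu\|_\nu^2$ does not depend on $f$.

\paragraph{Dissipation along the heat flow.}
Relative entropy decreases at half the relative Fisher information, and $\int\zeta_t^2/\nu_t$ decreases at rate $\int|\nabla(\zeta_t/\nu_t)|^2\nu_t$. Hence
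\begin{equation}
\|s^\nu-s^{\nu'}\|_\nu^2\leq2\KL(\nu\|\nu'),\qquad
\|\nabla(\zeta_t/\nu_t)\|_\nu^2\leq\int\zeta_\tau^2/\nu_\tau .
\label{eq:dissipation}
\end{equation}
If $\zeta=f\nu$, the last integral is at most $\nu(f^2)$. We use these bounds only for ratios that are bounded on the window.

\paragraph{Wasserstein distance on a cube.}
\citet{peyre2018} proves $W_2(\nu,\nu')\leq2\sup\{\nu(f)-\nu'(f):\nu(|\nabla f|^2)\leq1\}$. Combine this with the Poincar\'e inequality. For probability densities $p\geq c\delta^{-d}$ and $p'$ on a cube of side $\delta$, it gives
\begin{equation}
W_2^2(p,p')\leq C\delta^{2+d}\|p-p'\|_{L^2}^2 .
\label{eq:peyre}
\end{equation}

\section{Proofs of the upper bounds}
\label{app:upper}

\begin{proof}[Proof of Proposition~\ref{prop:stability}]
Fix $t$ and put $A(u_1,u_2)=\{h(u_1)-h(u_2)\}(u_1-u_2)/(2t)$. With two independent posterior draws, $\Delta^{P,h}=\E_x^PA/\E_x^Ph$. The truncated offset is the same ratio with projected arguments.

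\emph{Truncation.} With or without projection, $|A|\leq L|\xi_1-\xi_2|^2/2$. With projection, also $|A|\leq C\lambda$. Therefore
\[
|\Delta^{P,h}-\bar\Delta^{P,h}|\leq
C\,\E_x^P\bigl[(\lambda+|\xi_1|^2+|\xi_2|^2)\mathbf 1\{|\xi_1|>\Lambda\sqrt\lambda\}\bigr].
\]
By Jensen and Cauchy--Schwarz, its mean square under $P_t$ is at most $C\lambda^2\,\mathbb P(|Z|>\Lambda\sqrt\lambda)^{1/2}\leq1/(mT)$.

\emph{Change of pooled law.} Let $(U,U')$ be an optimal coupling of $P$ and $P'$. Let $J$ be the law of $(U,U',U+\sqrt tZ)$ and $J'$ the law of $(U,U',U'+\sqrt tZ)$. Then $\KL(J\|J')=W_2^2/(2t)$. Write $J_x,J'_x$ for their conditional laws given that the third coordinate is $x$. The chain rule and Pinsker's inequality give
\[
\int\TV(J_x,J'_x)^2P_t(x)\dd x\leq W_2^2/(4t).
\]
The $P$-posterior is the law of $U$ under $J_x$, and the $P'$-posterior is the law of $U'$ under $J_x'$.

Put $\varrho=2\min\{\Lambda\sqrt{\lambda t},\sqrt d\}$. Projection is nonexpansive, so on $\cube^2$ the projected $A$ is bounded by $C\varrho^2/t$ and is $C\varrho/t$-Lipschitz. The projected $h$ is $L$-Lipschitz, oscillates by at most $L\varrho$, and is at least $1/L$. Replace first $U$ by $U'$ and then $J_x$ by $J'_x$. Since $\varrho\leq C$, this gives
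\[
|\bar\Delta^{P,h}-\bar\Delta^{P',h}|\leq\frac{C\varrho}t
\bigl\{\E_{J_x}|U-U'|+\varrho\TV(J_x,J'_x)\bigr\}.
\]
Its mean square under $P_t$ is at most $C\varrho^2t^{-2}(1+\varrho^2/t)W_2^2\leq C\lambda^2W_2^2/t$. Integrating both estimates over $[\tau,T]$ completes the proof.
\end{proof}

\begin{lemma}[Finite-class oracle bound, adapted from \citealp{yang2026}]
\label{lem:oracle}
For finite $\calG$ and zero penalty, conditionally on Stage~1,
\[
\E\calR(\widehat f)\leq C\Bigl\{\|b-s^P\|_P^2+\min_{g\in\calG}\|g-\Delta^{P,h}\|_Q^2+\frac{\lambda^2\log(e|\calG|)}m\Bigr\}.
\]
\end{lemma}
\begin{proof}
Let $f,f^\circ$ be clipped candidates. We have $0\leq\calD_f\leq C\lambda^2$, and Cauchy--Schwarz gives
$\{\calD_f(u)-\calD_{f^\circ}(u)\}^2\leq C\lambda^2\|f-f^\circ\|_{[u]}^2$.
Thus $\calD_f(U)-\calD_{f^\circ}(U)$ has mean $\calR(f)-\calR(f^\circ)$ and variance at most $C\lambda^2\{\calR(f)+\calR(f^\circ)\}$. By Bernstein's inequality, with probability at least $1-e^{-z}$ every candidate satisfies
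\[
\tfrac12\calR(f)\leq\tfrac32\calR(f^\circ)+\calD(f)-\calD(f^\circ)+C\lambda^2(\log|\calG|+z)/m.
\]
Apply this to $\widehat f$ and integrate in $z$. For $f^\circ=\Pi(b+g)$, nonexpansiveness gives
\[
\calR(f^\circ)^{1/2}\leq\|b-s^P\|_Q+\|g-\Delta^{P,h}\|_Q+\|\Pi s^Q-s^Q\|_Q .
\]
The last term is at most $m^{-1/2}$ by \eqref{eq:posterior}, Jensen's inequality and Gaussian tails. Finally, $\|\cdot\|_Q\leq L\|\cdot\|_P$.
\end{proof}

\begin{lemma}[Wasserstein entropy]
\label{lem:entropy}
For $r\geq0$ and $\epsilon\leq1/2$, $\log\calN(\epsilon,\calP_r,W_2)\leq C\epsilon^{-d/(r+1)}\log(1/\epsilon)$.
\end{lemma}
\begin{proof}
Partition $\cube$ into cubes of side $\delta$. Group the laws by their cube masses, rounded to multiples of $\delta^{2r+2+d}$. If $r>0$, group them also by their nearest point in a supremum-norm $\delta^r$-net of the H\"older ball, which has log-cardinality $O(\delta^{-d})$ \citep{kt1961}. There are at most $\exp\{C\delta^{-d}\log(1/\delta)\}$ groups.

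For two laws in one group, transport the common mass of each cube within that cube. The squared cost per unit mass is $O(\delta^{2r+2})$, trivially if $r=0$ and by \eqref{eq:peyre} if $r>0$. The remaining mass is $O(\delta^{2r+2})$ and moves a bounded distance. Take $\delta\asymp\epsilon^{1/(r+1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\calG$ consist of the fields $\bar\Delta^{P',h'}$, with $P'$ and $h'$ in minimal $\epsilon$-nets of $\calP$ and $\calH$. For the net points nearest to $P$ and $h$, \eqref{eq:dissipation} gives
\[
\|\Delta^{P,h}-\Delta^{P,h'}\|_Q^2\leq2\KL(P^h\|P^{h'})\leq C\epsilon^2 .
\]
Proposition~\ref{prop:stability} gives $\|\Delta^{P,h'}-\bar\Delta^{P',h'}\|_Q^2\lp\epsilon^2+1/m$. Lemma~\ref{lem:oracle} now proves \eqref{eq:general-upper}. For \eqref{eq:upper}, use Lemma~\ref{lem:entropy} with $\epsilon^2=\max\{m^{-\alpha_\calH},m^{-\alpha_r}\}$.
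\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:repair}]
Condition on the pooled sample and repeat the preceding proof with the single law $P'=\widehat P$. For the second claim, project a rate-optimal $L^2$ density estimator onto the closed convex set $\calP_r$. This gives $\widehat P\in\calP_r$ with mean squared $L^2$ error $O(n^{-2r/(2r+d)})$. Take $b=s^{\widehat P}$ and apply \eqref{eq:dissipation} and \eqref{eq:peyre}.
\end{proof}

\section{A family of separated offsets}
\label{app:family}

\subsection{Construction}
Let Assumption~\ref{as:ratio} hold and put $M=\lambda^k$. The large constant $k$ is chosen last. The constants $c,C$ and the powers of $\lambda$ hidden in $\lp$ do not depend on it. With a small constant $c_0$ fixed in Lemma~\ref{lem:coupling}, set
\[
\delta=\frac{m^{-1/(2r+2+d)}}M,\qquad
\eta=\frac{\delta^r}{M^{3d+2}},\qquad
\epsilon=\eta\delta,\qquad
\kappa=\frac{c_0}{\sqrt{m\delta^d}} .
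\]
These are the width and height of the bumps, the resulting change in the offset, and the noise level. They satisfy
\begin{equation}
\epsilon=m^{-\alpha_r/2}M^{-(r+3d+3)},\qquad
\kappa=c_0m^{-\alpha_r/2}M^{d/2},\qquad \kappa\leq\eta\leq M^{-2}.
\label{eq:scales}
\end{equation}

If $r>0$, let $\bar P$ be uniform on $\cube$ and put $\ell=0$. If $r=0$, partition $\cube$ into cubes of side $\ell\asymp\delta/M^3$, and let $\bar P$ be uniform on their centers. Put $\bar Q=\bar P^h$ and $\theta=\nabla\log h$.

Choose $N\asymp\delta^{-d}$ disjoint cubes $C_j$ of side $\delta$, with centers $x_j$, inside the concentric ball $\frac12B$. We call them cells. Fix a nonzero smooth $\chi\geq0$ supported in $(-1/2,1/2)^d$, and set
\[
\chi_j(u)=\chi((u-x_j)/\delta),\qquad
\phi_j^0=\delta\,\partial_1\chi_j,\qquad
\psi_j^0=\delta\,\theta(x_j)\cdot\nabla\phi_j^0 .
\]
Both $\phi^0_j$ and $\psi^0_j$ have Lebesgue integral zero. Subtracting multiples of $\chi_j$ of size $O(\delta+\ell/\delta)=O(M^{-2})$ therefore gives functions $\phi_j,\psi_j$ with $\bar Q$-mean zero. For $\omega\in\{\pm1\}^N$, define
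\[
\rho_\omega=1+\eta\sum_j\omega_j\phi_j,\qquad
P_\omega\propto\rho_\omega\bar P,\qquad
Q_\omega=P_\omega^h=\rho_\omega\bar Q .
\]
For $r>0$ we have $\|\rho_\omega-1\|_{C^r}\to0$, so $P_\omega\in\calP_r$ in all cases.

All these laws have densities with respect to $\bar Q$ that are bounded above and below. Their norms and posteriors are thus comparable. From now on $\|\cdot\|$, $\ip\cdot\cdot$ and $\E_x$ refer to $\bar Q$, and a set in a subscript restricts the space--time integral. We write $S\zeta=\zeta_t/\bar Q_t$ for a signed measure and $Sf=S(f\bar Q)=\E_xf$ for a function.

\subsection{The typical set}
For a large constant $A_0$, put
\[
\calO=\{(x,t):\tau\leq t\leq T,\ (2\pi t)^{d/2}\bar Q_t(x)\geq m^{-A_0}\},\qquad
H=\begin{cases}\ell^{-d},&r=0,\\ \tau^{-d/2},&r>0.\end{cases}
\]

\begin{lemma}[Posterior bounds]
\label{lem:typical}
At each time, the complement of $\calO$ has $\bar Q_t$-mass at most $m^{-20}$. On $\calO$:
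\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item For fixed $p,p'$, we have $\E_x|\xi|^p\leq C\lambda^{p/2}$ and $\E_x[|\xi|^p\mathbf 1\{|\xi|>C\sqrt\lambda\}]\leq m^{-p'}$.
\item All scores $s^{P_\omega}$ and $s^{Q_\omega}$ have length at most $K_t/4$.
\item $(1+|\xi(u)|)\,S[u]\lp H$ for every $u$ in the support of $\bar Q$.
\end{enumerate}
\end{lemma}
\begin{proof}
Points farther than $C\sqrt{\lambda t}$ from $\cube$ carry mass at most $m^{-21}$. The other points outside $\calO$ carry at most $C(\tau^{-1/2}+\sqrt\lambda)^dm^{-A_0}$. This proves the first claim.

On $\calO$ we have $\E_xe^{|\xi|^2/2}=\{(2\pi t)^{d/2}\bar Q_t(x)\}^{-1}\leq m^{A_0}$, which gives (a). Part (b) follows from (a) and \eqref{eq:posterior} for large $\Lambda$.

For (c), the bound $S[u]\leq m^{A_0}e^{-|\xi|^2/2}$ reduces the claim to $|\xi|\leq C\sqrt\lambda$. If $r=0$, use $S[u]\leq1/\bar Q(\{u\})$. If $r>0$, then $\varphi_t(x-\cdot)\geq c\varphi_t(x-u)$ within distance $\sqrt{\tau/\lambda}$ of $u$, and this neighborhood has $\bar Q$-mass at least $c(\tau/\lambda)^{d/2}$.
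\end{proof}

\subsection{The change in the offset}
For a pair $\omega,\omega'$, put $\sigma_j=(\omega'_j-\omega_j)/2$ and $\bar\sigma=N^{-1}\sum_j\sigma_j^2$. Define
\[
F=\sum_j\sigma_j\phi_j,\qquad G=\sum_j\sigma_j\psi_j,\qquad
D=\Delta^{P_{\omega'},h}-\Delta^{P_\omega,h},\qquad W=\nabla SG .
\]
Let $F^0,G^0$ be the same sums formed with $\phi_j^0,\psi_j^0$. Sampling noise can produce the field $W$. The next lemma shows that $W$ is correlated with $D$.

\begin{lemma}[Size and direction of the change]
\label{lem:separation}
Uniformly in $\omega,\omega'$, we have $|D|\lp\eta\min\{1,\delta/\sqrt t\}$ on $\calO$, and
\[
\|D\|_\calO\lp\epsilon,\qquad \|W\|\leq C,\qquad
\ip WD_\calO\geq\{c\bar\sigma-o(1)\}\,\epsilon .
\]
\end{lemma}
\begin{proof}
The bound on $\|W\|$ follows from \eqref{eq:dissipation}, since $|G|\leq C$.

\emph{An exact formula.} Fix $(x,t)\in\calO$ and put $a(u)=\{1-h(x)/h(u)\}/\sqrt t$. Then $|a|\leq C|\xi|$ and $\sqrt t\,(|a|+|\nabla a|)\leq C$. For $0\leq z\leq1$, let $\rho=\rho_\omega+2\eta zF$, and write $\E^\rho$ for the posterior expectation under $\rho\bar Q$. The corresponding pooled law is proportional to $\rho\bar Q/h$. By \eqref{eq:posterior}, its offset is
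\[
\Delta_z=-\nabla\log\E^\rho(1/h)=\frac{\Cov^\rho(a,\xi)}{1-\sqrt t\,\E^\rho a}.
\]
The denominator lies in $[L^{-2},L^2]$. With $\widetilde\Phi=\Phi-\E^\rho\Phi$, we have $\partial_z\E^\rho\Phi=2\eta\,\E_x[F\widetilde\Phi]/\E_x\rho$. Differentiating the ratio gives
\begin{equation}
D=2\eta\int_0^1\E_x[F\Psi_z]\dd z,\qquad
\Psi_z=\frac{\widetilde a\,\widetilde\xi-\Cov^\rho(a,\xi)+\sqrt t\,\Delta_z\,\widetilde a}{(1-\sqrt t\,\E^\rho a)\,\E_x\rho}.
\label{eq:derivative}
\end{equation}
Since $\sqrt t\,|\Delta_z|\leq C\E_x|\xi|$, Lemma~\ref{lem:typical}(a) gives $|\Psi_z|+\sqrt t\,|\nabla_u\Psi_z|\lp1+|\xi|^2$.

\emph{Cancellation within cells.} If $|\Phi|+\sqrt t\,|\nabla_u\Phi|\leq1+|\xi|^2$, then
\[
|\E_x[F\Phi]|+|\E_x[G\Phi]|\lp\min\{1,\delta/\sqrt t\}.
\]
For $t\leq\lambda\delta^2$ this is the moment bound. For larger $t$, cells farther than $C\sqrt{\lambda t}$ from $x$ contribute at most $\delta/\sqrt T$ by Lemma~\ref{lem:typical}(a). On each other cell, the oscillation of $\varphi_t(x-\cdot)\Phi$ is $\lp(\delta/\sqrt t)\inf_{C_j}\varphi_t(x-\cdot)$, while $F$ and $G$ have $\bar Q$-mean zero. Summing over cells proves the display.

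With \eqref{eq:derivative}, this gives the pointwise bound on $D$, and integration gives the bound on $\|D\|_\calO$. It also gives $|W|\lp\delta/t$ by \eqref{eq:posterior}. Since $G$ is $C/\delta$-Lipschitz, we have $|W|\lp1/\delta$ as well. Hence $|W||D|\lp\epsilon\min\{\delta^{-2},\delta t^{-3/2}\}$. The times outside
\[
\mathcal I=[\delta^2/M^2,\ M^2\delta^2]
\]
therefore contribute $\lp\epsilon/M$ to $\ip WD_\calO$ in absolute value, which is $o(\epsilon)$ for large $k$. Assumption~\ref{as:ratio} ensures that $\mathcal I\subset[\tau,T]$.

\emph{Linearization.} Let $t\in\mathcal I$ and $B'=\frac34B$. If $x\notin B'$, then $|\xi|\geq c/(M\delta)$ on the support of $G$, and the contribution is negligible by Lemma~\ref{lem:typical}(a). If $x\in B'$, then $\bar Q_t(x)\asymp1$, so $(x,t)\in\calO$. Moreover,
\[
\E_x\Phi=\int\Phi(u)\varphi_t(x-u)\dd u+O(M^{-2})
\quad\text{if}\quad|\Phi|+\tfrac\delta M|\nabla_u\Phi|\leq C(1+|\xi|^3).
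\]
Indeed, $h(u)=h(x)+O(M\delta|\xi|)$, the Riemann-sum error for $r=0$ is $O(\ell M/\delta)$, and the boundary of $\cube$ is at a fixed distance.

Now $a=\theta(x)\cdot\xi+O(\sqrt t\,|\xi|^2)$ and $\rho=1+O(\eta)$. Consequently,
\[
\Psi_z=(\xi\xi^\top-I_d)\theta(x)+O(M^{-2})(1+|\xi|^3).
\]
On $C_j$ we may replace $\theta(x)$ by $\theta(x_j)$ within the same error. Also,
\[
\int\phi_j^0(u)(\xi\xi^\top-I_d)\theta(x_j)\varphi_t(x-u)\dd u
=t\,\nabla^2(\phi_j^0*\varphi_t)\,\theta(x_j)=\frac t\delta\nabla(\psi_j^0*\varphi_t).
\]
Writing $G^0_t=G^0*\varphi_t$, we obtain
\[
D=2\eta\Bigl\{\frac t\delta\nabla G_t^0+O(M^{-2})\Bigr\},\qquad
W=\nabla G_t^0+O(M^{-2}t^{-1/2}).
\]
Both $(t/\delta)\nabla G_t^0$ and $\sqrt t\,\nabla G_t^0$ are bounded, being Gaussian averages of functions of size $O(1+|\xi|^2)$. Thus
\[
W\cdot D=\frac{2\eta t}\delta|\nabla G_t^0|^2+O(\eta M^{-2}t^{-1/2}).
\]
The error integrates over $\mathcal I$ to $O(\epsilon/M)$, and the main term is nonnegative.

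\emph{The main term.} The cells are disjoint and $|\theta(x_j)|\asymp1$. Hence $\|\nabla G^0\|_{L^2(B')}\geq c\bar\sigma^{1/2}/\delta$. The heat equation gives $\|\nabla G^0_t-\nabla G^0\|_{L^2}\leq Ct\,\bar\sigma^{1/2}/\delta^3$. For a small constant $c_1$ and $t\in[c_1\delta^2,2c_1\delta^2]$, it follows that $\int_{B'}|\nabla G_t^0|^2\bar Q_t\geq c\bar\sigma/\delta^2$. These times contribute at least $c\bar\sigma\eta\delta=c\bar\sigma\epsilon$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:size}]
The Varshamov--Gilbert bound \citep[Lemma~2.9]{tsybakov2009} gives $2^{N/8}$ sign vectors with $\bar\sigma\geq1/8$ for every pair. For such a pair, Lemma~\ref{lem:separation} and Cauchy--Schwarz give $\|D\|_\calO\geq c\epsilon$.

For each of these $\omega$, choose $g_\omega\in\calG$ and move it to a minimal $1/T$-net. This changes the root risk by at most $T^{-1/2}=o(\epsilon)$. Since $N\asymp m^{1-\alpha_r}M^d$, two vectors $\omega,\omega'$ receive the same net point $g$. Put $v=\Pi(s^{P_\omega}+g)-s^{Q_\omega}$ and define $v'$ likewise.

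Fix a point of $\calO$ and use Lemma~\ref{lem:typical}(b). If $|v|+|v'|<K_t/2$, neither projection is active and $D=v-v'$. Otherwise $|D|\leq K_t\leq2(|v|+|v'|)$. Hence $\|v\|+\|v'\|\geq c\epsilon$. The $g_\omega$ were arbitrary, so \eqref{eq:scales} proves the claim.
\end{proof}

\section{Proof of the lower bound}
\label{app:lower}
We now assume the conditions of Theorem~\ref{thm:lower}. Define
\[
\vartheta=\begin{cases}\kappa/M,&r=0,\\ \epsilon,&r>0,\end{cases}
\qquad \iota=\eta+\sqrt{H/m}.
\]
If $r=0$, then $\eta H/m\asymp\vartheta^2$. If $r>0$, the condition $\gamma\leq2/(d+2)$ gives $H/m\leq\tau\leq\delta^2$. In both cases
\begin{equation}
\epsilon\leq\vartheta\leq\kappa/M,\qquad \eta^2H/m\leq C\vartheta^2,\qquad \iota\leq1/M .
\label{eq:small}
\end{equation}
For $r>0$, moreover, $\iota\leq m^{-c}$.

\subsection{Coupling two instances}
An instance is a uniform $\omega\in\{\pm1\}^N$ together with a sample from $Q_\omega^{\otimes m}$. Write $\mu$ for its empirical law and $\zeta=\mu-Q_\omega$ for its sampling error. Primes refer to a second instance.

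\begin{lemma}[Coupling with a prescribed difference of noise]
\label{lem:coupling}
Two instances can be coupled so that
\[
\E\bar\sigma\geq\tfrac12,\qquad
\E\|\nabla S(\zeta-\zeta')-\kappa W\|^2\leq C\vartheta^2 .
\]
\end{lemma}
\begin{proof}
\emph{Construction.} The mass $Q_\omega(C_j)=\bar Q(C_j)$ does not depend on $\omega$. Assign each index $i$ independently to a cell, or to the complement of the cells, with these probabilities. On the complement, give both instances the same point from the conditional law of $\bar Q$. Given the assignment, we treat the cells independently.

For cell $j$, consider the probability laws
\[
q^\pm=(1\pm\eta\phi_j)\bar Q(\cdot\mid C_j),\qquad
\widetilde q=(1+\eta\phi_j-\kappa\psi_j)\bar Q(\cdot\mid C_j).
\]
For each of its $m_j$ indices, independently draw $(V_i,V_i')$ from a coupling of $q^-$ and $\widetilde q$. Use a maximal coupling if $r=0$ and a $W_2$-optimal coupling if $r>0$. Accept the cell with probability
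\[
\min\Bigl\{1,\prod_i\frac{\mathrm dq^+}{\mathrm d\widetilde q}(V_i')\Bigr\}.
\]
Restricted to acceptance, the laws of $(V_i)$ and $(V'_i)$ are dominated by $(q^-)^{\otimes m_j}$ and $(q^+)^{\otimes m_j}$, respectively. Both remainders have mass equal to the rejection probability.

Draw an independent fair sign $\omega_j$. On acceptance, set $\omega_j'=-\omega_j$, give $(V_i)$ to the instance with sign $-$, and give $(V_i')$ to the instance with sign $+$. On rejection, set $\omega'_j=\omega_j$ and give both instances the same points, drawn from the normalized remainder for that sign. Each instance then has the required law.

The rejection probability is $\TV(\widetilde q^{\otimes m_j},(q^+)^{\otimes m_j})$. By Pinsker's inequality its mean is at most $C(m\delta^d\kappa^2)^{1/2}=Cc_0$. We fix $c_0$ so that this is at most $1/2$, which gives $\E\bar\sigma\geq1/2$.

\emph{Variance.} The signed measure
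\[
\varsigma_j=\frac1m\sum_{i\text{ in cell }j}([V_i']-[V_i])-(2\eta\phi_j-\kappa\psi_j)\bar Q
\]
is a centered average of $m$ i.i.d.\ terms. Since $Q_{\omega'}-Q_\omega=2\eta F\bar Q$,
\[
\zeta-\zeta'=\kappa G\bar Q-\sum_j\sigma_j\varsigma_j .
\]
Given the assignment, the pairs and the acceptance decisions, the $\sigma_j$ are independent and symmetric. Cross terms vanish, so
\[
\E\Bigl\|\sum_j\sigma_j\nabla S\varsigma_j\Bigr\|^2\leq\sum_j\E\|\nabla S\varsigma_j\|^2
\leq\frac1m\max_j\E_j\|\nabla S([V']-[V])\|^2,
\]
where $\E_j$ averages over one pair in cell $j$.

If $r=0$, then $V\neq V'$ with probability $O(\eta)$, and \eqref{eq:dissipation} bounds the squared norm by $C\ell^{-d}$. The total is $O(\eta H/m)=O(\vartheta^2)$.

Let $r>0$ and let $u$ lie in a cell. Jensen's inequality on the ball of radius $\sqrt\tau$ about $u$ gives $\bar Q_\tau(x)\geq c\tau^{d/2}\varphi_\tau(x-u)$ for all $x$. Hence
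\[
\int\frac{|\nabla_u\varphi_\tau(x-u)|^2}{\bar Q_\tau(x)}\dd x\leq C\tau^{-d/2-1}\leq Cm .
\]
Integrating along the segment from $V$ to $V'$ and using \eqref{eq:dissipation} bounds the squared norm by $Cm|V-V'|^2$. Finally, \eqref{eq:peyre} gives $\E_j|V-V'|^2\leq C\eta^2\delta^2=C\vartheta^2$.
\end{proof}

\subsection{Exchanging the minimizers}
Given the coupled instances, draw the Stage~1 fits $b,b'$ from their laws under $P_\omega,P_{\omega'}$. Run an arbitrary two-stage estimator on each instance, with fitted offsets $g,g'$. Put
\[
e=b-s^{P_\omega},\qquad v=\Pi(b+g)-s^{Q_\omega},
\]
and define $e',v'$ likewise. Let $R=\E\|v\|^2=\E\|v'\|^2$. Up to constants, $R$ is the risk averaged over $\omega$.

\begin{lemma}[Exchange inequality]
\label{lem:exchange}
If $\calE\leq\epsilon^2/M^2$, then
\[
c\kappa\epsilon\leq\kappa\,\E\ip W{v-v'}+\lambda^C\bigl\{\vartheta(\sqrt R+\epsilon)+\iota R\bigr\}.
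\]
\end{lemma}
\begin{proof}
\emph{Adding the optimality conditions.} Define the errors of the exchanged fits,
\[
\widetilde v=\Pi(b+g')-s^{Q_\omega},\qquad
\widetilde v'=\Pi(b'+g)-s^{Q_{\omega'}} .
\]
Put $w=S\mu$ and $y=s^{Q_\omega}-s^{\bar Q}=\nabla\log S\rho_\omega$, and define the noise field
\[
Y=w\,(s^\mu-s^{Q_\omega})=\nabla S\zeta-y\,S\zeta .
\]
Define $w',y',Y'$ likewise. Compare $g$ with $g'$ in the first objective, compare $g'$ with $g$ in the second, and add. The penalties cancel. Vincent's identity for $\mu$ and $\mu'$ gives
\begin{equation}
\int_\tau^T\!\!\int\Xi\,\bar Q_t\dd x\dd t\geq-\frac2m,
\label{eq:exchange}
\end{equation}
where
\[
\Xi=w(|\widetilde v|^2-|v|^2)-2Y\cdot(\widetilde v-v)
+w'(|\widetilde v'|^2-|v'|^2)-2Y'\cdot(\widetilde v'-v').
\]

\emph{Discarding atypical points.} Fix $(x,t)\in\calO$. By Lemma~\ref{lem:typical}, the variables $S[U_i]$ and $\sqrt t\,\nabla S[U_i]=S[U_i]\{\xi(U_i)-\E_x\xi\}$ have size $\lp H\leq m$ and mean size $\lp1$. Bernstein's inequality, conditional on $\omega$, shows that
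\begin{equation}
|S\zeta|+\sqrt t\,|\nabla S\zeta|\leq\lambda^C\sqrt{H/m}
\label{eq:concentration}
\end{equation}
except with probability $m^{-22}$. Let $\calO'$ be the random subset of $\calO$ on which \eqref{eq:concentration} holds for both instances. Since $w,w'\lp m$ on $\calO$, the complement of $\calO'$ has expected mass $O(m^{-20})$ under each of $\mu_t$, $\mu'_t$ and $\bar Q_t$.

Everywhere, $\Xi\leq2w(K_t^2+|s^\mu|^2)+2w'(K_t^2+|s^{\mu'}|^2)$. Also $\int|s^\mu|^4\mu_t\leq C/t^2$ by \eqref{eq:posterior}. By Cauchy--Schwarz, the complement of $\calO'$ contributes at most $m^{-9}$ to the expectation of the left side of \eqref{eq:exchange}. The fields $v,v',D,W$ are bounded by $Ct^{-1/2}(\sqrt\lambda+\E_x|\xi|)$. In the same way, their expected inner products over $\calO'$, over $\calO$ and over the whole domain agree to within $m^{-9}$.

\emph{Removing the projections.} By \eqref{eq:posterior}, $|y|+|y'|\lp\eta/\sqrt t$ on $\calO$. We also have $s^{P_{\omega'}}-s^{P_\omega}=y'-y-D$. Hence, on $\calO'$,
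\[
|w-1|+|w'-1|\lp\iota,\qquad
|Y|+|Y'|+|s^{P_\omega}-s^{P_{\omega'}}|\lp\iota K_t .
\]
Put $\widehat D=D+e-e'$, $\bar v=|v|+|v'|$ and $\bar e=|e|+|e'|$. Define $z,z'$ by
\[
\widetilde v=v'+\widehat D+z,\qquad \widetilde v'=v-\widehat D+z'.
\]
Then $z=\Pi(b+g')-\Pi(b'+g')-(b-b')$, so $|z|\leq2|b-b'|$. The same bound holds for $z'$.

If $\bar v+\bar e<K_t/2$, then by Lemma~\ref{lem:typical}(b) none of the four projections is active for large $k$, and $z=z'=0$. Otherwise $K_t\leq2(\bar v+\bar e)$. In either case,
\[
|z|+|z'|\lp\iota\bar v+\bar e,\qquad
|Y||z|+|Y'||z'|\lp\iota(\bar v+\bar e)^2 .
\]
Substitute into $\Xi$. The terms quadratic in $v,v'$ combine to $(w-w')(|v'|^2-|v|^2)$. On $\calO'$ we obtain
\begin{equation}
\Xi+2(Y-Y')\cdot(\widehat D+v'-v)\lp
\iota\bar v^2+\bar v(|D|+\bar e)+(|D|+\bar e)^2 .
\label{eq:pointwise}
\end{equation}

\emph{Inserting the coupling.} By \eqref{eq:concentration} and \eqref{eq:small}, $\|y\,S\zeta\|_{\calO'}^2\lp\eta^2H/m\leq C\vartheta^2$, and likewise with primes. Lemma~\ref{lem:coupling} therefore gives
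\[
\E\|Y-Y'-\kappa W\|_{\calO'}^2\lp\vartheta^2 .
\]
Integrate \eqref{eq:pointwise} over $\calO'$, take expectations and use \eqref{eq:exchange}. Recall that $\|D\|_\calO\lp\epsilon\leq\vartheta$, that $\E\|\bar e\|^2\leq C\epsilon^2/M^2$, and that $1/m\leq\epsilon^2$. Cauchy--Schwarz yields
\[
\kappa\,\E\ip W{\widehat D+v'-v}_{\calO'}\lp\vartheta(\sqrt R+\epsilon)+\iota R .
\]
Lemmas~\ref{lem:separation} and~\ref{lem:coupling} give $\E\ip WD_\calO\geq c\epsilon$, while $\E|\ip W{e-e'}_{\calO'}|\leq C\epsilon/M$. Changing the domains of integration as allowed above proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The upper bound is \eqref{eq:general-upper} with $\calH=\{h\}$, combined with Lemma~\ref{lem:entropy}.

For the lower bound, suppose $R\leq\epsilon^2$. By \eqref{eq:small}, the last term in Lemma~\ref{lem:exchange} is $\lp\kappa\epsilon/M$. For large $k$ it is at most half the left side. Therefore
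\[
c\epsilon/2\leq\E\ip W{v-v'}\leq C\sqrt R .
\]
In all cases $R\geq c\epsilon^2$, so some $P_\omega$ has expected risk at least $c\epsilon^2\geq\epsilon^2/M^2$. By \eqref{eq:scales}, $\epsilon^2/M^2$ equals $m^{-\alpha_r}$ divided by a fixed power of $\lambda$. This gives both the condition on $\calE$ and the stated bound.
\end{proof}

\section{Proof of the total-variation bound}
\label{app:tv}

\begin{lemma}[Score error seen by a bounded statistic]
\label{lem:girsanov}
Fix $Q\in\calP_0$ and a measurable field $f$ on $[\tau_0,T]$ with $|f|\leq K_t$. Let $\widehat Q$ be its generated law. For bounded $\Phi$, put $\Gamma(x,t)=\E_x^Q\Phi(U)$. Then
\[
\Bigl|\int_{\tau_0}^T\!\!\int(f-s^Q)\cdot\nabla\Gamma\,Q_t\dd x\dd t\Bigr|
\leq\|\Phi\|_\infty\bigl\{2\TV(\widehat Q,Q_{\tau_0})+\calR_0(f)+CT^{-1/2}\bigr\}.
\]
\end{lemma}
\begin{proof}
Since $\TV(Q_T,N(0,TI_d))\leq CT^{-1/2}$, we may start the sampler from $Q_T$. Work under the exact reverse process, with Brownian motion $\mathsf B$. Put $\mathsf N=\int(f-s^Q)\cdot\mathrm d\mathsf B$, so that $\E\langle\mathsf N\rangle=\calR_0(f)$.

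Both drifts have at most linear growth, so both path laws are equivalent to that of Brownian motion started from $Q_T$ \citep[Corollary~3.5.16]{ks1991}. The learned law thus has density $e^{\mathsf L}$ with respect to the exact one, where $\mathsf L=\mathsf N-\langle\mathsf N\rangle/2$.

Along the exact process, $\Gamma$ is a bounded martingale with differential $\nabla\Gamma\cdot\mathrm d\mathsf B$. Let $\Gamma_*$ be its final value. By It\^o's isometry, the integral in the statement equals $\E[\mathsf N\Gamma_*]$. Since $\Gamma_*$ is a function of the endpoint,
\[
|\E[(e^{\mathsf L}-1)\Gamma_*]|\leq2\|\Phi\|_\infty\TV(\widehat Q,Q_{\tau_0}).
\]
Finally, $e^{\mathsf L}-1-\mathsf L\geq0$ gives
\[
\E|e^{\mathsf L}-1-\mathsf N|\leq\E(e^{\mathsf L}-1-\mathsf L)+\tfrac12\E\langle\mathsf N\rangle=\calR_0(f).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tv}]
Here $\vartheta=\epsilon$ and $\iota\leq m^{-c}$. The risk assumption and \eqref{eq:scales} give $\sqrt R\leq C\kappa\lambda^{C_1/2}M^{-d/2}$. For $k$ large in terms of $C_1$, the last term of Lemma~\ref{lem:exchange} is therefore $o(\kappa\epsilon)$, and
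\begin{equation}
\E|\ip Wv|+\E|\ip W{v'}|\geq c\epsilon .
\label{eq:witness}
\end{equation}

Fix a realization of the coupled instances and their fits. Apply Lemma~\ref{lem:girsanov} to $Q=Q_\omega$ and $\Phi=G/\rho_\omega$, which is bounded and $C/\delta$-Lipschitz. Then $\Gamma=SG/S\rho_\omega$ and
\[
Q_t\nabla\Gamma=\bar Q_t\,(W-y\,SG).
\]
By \eqref{eq:dissipation}, $\|y\,SG\|\leq C\eta$. By \eqref{eq:posterior}, $\int|\nabla\Gamma|^2Q_t\leq C/\delta^2$ for all $t$, which controls the times below $\tau$. Thus
\[
|\ip Wv|\leq C\Bigl\{\TV(\widehat Q,Q_{\tau_0})+\calR_0(\widehat f)+T^{-1/2}
+\bigl(\eta+\sqrt\tau/\delta\bigr)\calR_0(\widehat f)^{1/2}\Bigr\}.
\]
The same bound holds for the second instance. The factor $\eta+\sqrt\tau/\delta$ is polynomially small, so the last three terms have expectation $o(\epsilon)$. Now \eqref{eq:witness} shows that the total-variation error, averaged over $\omega$, is at least $c\epsilon$. Equation~\eqref{eq:scales} completes the proof.
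\end{proof}

\end{document}
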